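# The Adaptive Elastic Net for the Cox Model without Tail Conditions on the Inactive Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the oracle property of the Adaptive Elastic Net, with a penalty scaled by the size of each covariate, for the time-dependent Cox model in high dimension. No moment of the inactive covariates is required. For a fixed set of active covariates, two moments suffice and the dimension $p$ need only satisfy $\log p=o(n)$. If $s$ active covariates have $q$ moments, $2<q<4$, asymptotic normality holds for $s=o(n^{1-2/q})$, and this range is exact.

## 1. Introduction

A survival study often records many covariates, of which few affect the hazard. Penalizing the partial likelihood of Cox [6] selects these covariates and estimates their effects at the same time. A procedure has the *oracle property* if it finds the true submodel with probability tending to one and has the same normal limit as the estimator that is told this submodel.

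Tibshirani [18] introduced the Lasso for the Cox model. For fixed $p$, the oracle property was proved by Fan and Li [9] for SCAD and by Zhang and Lu [21] for the Adaptive Lasso. Li, Wei and Dai [14] carried the Adaptive Elastic Net of Zou and Zhang [22] over to the Cox model. Their main result is its oracle property for fixed $p$ under the conditions of Andersen and Gill [1], which include a finite horizon and a moment condition of exponential type. Hjort and Pollard [11] weakened such conditions for the unpenalized estimator in fixed dimension.

For $p\gg n$, the closest result is that of Bradic, Fan and Jiang [4]. They allow $\log p=O(n^\delta)$, impose a Cramér condition on every coordinate of the score, and obtain normality for $s=o(n^{1/3})$ active covariates. The Lasso theory of Huang et al. [12] and Yu, Bradic and Samworth [20] assumes bounded covariates. The recent oracle theorem of Nishiyama [16] has $s$ fixed and needs control of the largest entry of the design matrix.

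We remove the tail conditions on the inactive covariates and determine the effect of the tails of the active ones. Under an identifiability condition and a lower bound on the signal, we prove the following.

1. Sign consistency needs only second moments of the active covariates. There is no moment condition on the other covariates or on the relative risks, and the time axis may be unbounded.
2. Normality holds as soon as $n^{-2}\sum_i\sup_t|X_{iA}(t)|^4\to0$ in probability, where $A$ is the active set. With $q$ moments, $2<q\le4$, this gives $s=o(n^{1-2/q})$. Thus three moments already give the exponent of [4]. For $2<q<4$ the range cannot be enlarged.
3. After a simple artificial censoring, the refitted estimator is normal throughout the range of the selection theorem when the second moments are bounded. For fixed $p$, a similar censoring leaves a finite, nonsingular information matrix as the only distributional condition of [14] that is needed.

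Several tools are borrowed. Self-normalized penalties are used for linear models in [2], and [19] is a recent use of self-normalization for the Lasso under weak tails. Lemma 3.1 uses an exponential supermartingale of the kind in [3]. Lemma 3.2 adapts the small-ball method and the Maurey transfer argument of [13, 17]. Leverage conditions for normality in growing dimension are classical in linear regression [15]. The main new step is Lemma 4.1, a dimension-free bound on the product of the score and the fluctuation of the observed information.

Section 2 defines the estimator, and Section 3 treats its first stage. Section 4 proves the oracle property. Section 5 gives examples showing that the conditions are sharp.

## 2. Adaptive Elastic Net method

For each $n$ we observe $n$ i.i.d. subjects, whose law may depend on $n$. The covariate paths $X_i(t)\in\mathbb R^p$, $t>0$, are left-continuous and bounded on bounded intervals. Given the path $X_i$ and the censoring time $C_i$, the failure time $T_i$ has hazard
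$$h_0(t)\exp\{\beta_0^TX_i(t)\},$$
with $h_0$ locally integrable. Let $Z_i=\min(T_i,C_i)<\infty$, $\delta_i=I(T_i\le C_i)$ and $Y_i(t)=I(Z_i\ge t)$. Put
$$l_n(\beta)=\sum_i\delta_i\Big[\beta^TX_i(T_i)-\log\sum_kY_k(T_i)e^{\beta^TX_k(T_i)}\Big],\qquad L=-l_n/n\ge0 .$$

**Definition 2.1.** Let $d_j^2=\max\{1,\ n^{-1}\sum_i\sup_{t\le Z_i}X_{ij}(t)^2\}$ and $\|\beta\|_d=\sum_jd_j|\beta_j|$. The Elastic Net and Adaptive Elastic Net estimators are any
$$\tilde\beta\in\arg\min\{L(\beta)+\lambda_1\|\beta\|_d+\lambda_2|\beta|^2\},$$
$$\hat\beta\in\arg\min\Big\{L(\beta)+\lambda_1^*\sum_jd_j|\tilde\beta_j|^{-\gamma}|\beta_j|+\lambda_2|\beta|^2\Big\},$$
where $\tilde\beta_j=0$ forces $\hat\beta_j=0$.

For covariates bounded by one, $d_j=1$ and this is the estimator of [14]. In general the loadings $d_j$ cannot be omitted (Proposition 5.2).

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\lesssim$ for an inequality up to an absolute constant. Let $A$ be the support of $\beta_0$, $s=|A|\ge1$ and $\beta_{\min}=\min_{j\in A}|\beta_{0j}|$. Set
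$$\bar s=s+\sum_{j\in A}E\sup_{t\le C_1}X_{1j}(t)^2,\qquad \varepsilon=\frac{\log(np)}n,\qquad\lambda_0=\sqrt{\varepsilon\log(1/\varepsilon)} .$$
We assume throughout that $\bar s<\infty$ and $\varepsilon\to0$. Note that $|d_A|^2=O_P(\bar s)$. The observed information on $A$ is $\mathcal I(\beta)=-\nabla^2_{AA}l_n(\beta)$.

Let $\mathcal F_0$ be generated by all paths and censoring times, and let $\mathcal F_t$ add the failures observed up to time $t$. Denote the observed failure times by $t_1<t_2<\cdots$ and the failing subjects by $J_1,J_2,\dots$. With $\mathcal G_r=\mathcal F_{t_r-}$, it is standard [5] that
$$P(J_r=k\mid\mathcal G_r)=\pi_k(t_r),\qquad \pi_k(t)=\frac{Y_k(t)e^{\beta_0^TX_k(t)}}{\sum_lY_l(t)e^{\beta_0^TX_l(t)}} .$$
The partial products of $e^{\pi_k(t_r)/2}\{1-I(J_r=k)/2\}$ form a supermartingale, and each subject fails at most once. Hence
$$Ee^{\Lambda_k/2}\le2,\qquad\Lambda_k=\sum_r\pi_k(t_r).\tag{2.1}$$
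The same bound holds for the sum over $t_r>t$, conditionally on $\mathcal F_t$.

## 3. The initial estimator

Let $s_0(t)=E[Y_1(t)e^{\beta_0^TX_1(t)}]$ and $\rho_i(t)=Y_i(t)e^{\beta_0^TX_i(t)}/s_0(t)$. The measure $dF=s_0h_0\,dt$ has mass $P(\delta_1=1)\le1$. Let $B$ be either $A$ or $\{1,\dots,p\}$. Our identifiability condition is the following.

**(a)** There are a constant $\kappa\in(0,1)$ and integers $m_n$ with $m_n/\bar s\to\infty$ such that, for all large $n$ and every $v$ with at most $m_n$ nonzero entries,
$$\int P\Big\{\rho_1(t),\rho_2(t)\in[\kappa,1/\kappa],\ \ |v^T(X_1(t)-X_2(t))|\ge\kappa|v_B|\Big\}\,dF(t)\ge\kappa .$$

This is a quantile version of positive definiteness of the information. It holds in each of the following cases.

* *Fixed $p$, a fixed law, and positive definite information*, with $B=\{1,\dots,p\}$. Otherwise there are violating unit vectors $v_m\to v$ with $\kappa_m\to0$. Fatou's lemma then gives $\int P\{Y_1Y_2=1,\ v^T(X_1-X_2)\ne0\}\,dF=0$, so the information vanishes in direction $v$.
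* *Any model satisfying (a), enlarged by inactive covariates that are independent of it and have an arbitrary joint law*, with $B=A$. They add an independent symmetric variable to $v^T(X_1-X_2)$, which at most halves the probability.
* *Time-independent covariates with $P\{|v^T(X_1-X_2)|\ge c|v|\}\ge c$ for all $v$*, provided that $\beta_0^TX_1$ is tight, $h_0>0$ is fixed and $P(C_1\ge1\mid X_1)\ge c$. Here $B=\{1,\dots,p\}$. Indeed, $s_0$ is bounded above and below on $[1/2,1]$, and one may restrict to bounded values of $\beta_0^TX_i$.

**Lemma 3.1.** With probability tending to one, $|\nabla_jL(\beta_0)|\le15\lambda_0d_j$ for all $j$.

*Proof.* Put $K=8\log(1/\varepsilon)$ and $x=5\log(np)$. The $j$th score is
$$\sum_r\sum_k\{I(J_r=k)-\pi_k(t_r)\}\,Y_k(t_r)X_{kj}(t_r).$$
Let $a_{rk}=Y_k(t_r)X_{kj}(t_r)$ if $\sum_{l\le r}\pi_k(t_l)\le K$, and $a_{rk}=0$ otherwise. By Cauchy–Schwarz and (2.1), using $a_{rk}$ instead changes the score by at most
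$$\sqrt n\,d_j\Big\{\sum_k(1+\Lambda_k)^2I(\Lambda_k>K)\Big\}^{1/2}=O_P(n\varepsilon)\,d_j,$$
uniformly in $j$.

Let $\sigma_r^2=\sum_k\max_{l\le r}a_{lk}^2$. This is $\mathcal G_r$-measurable, and its final value satisfies $\sigma^2\le nd_j^2$. For integers $r_0\le n$ and $m\le n^2$ put $\theta=\pm\{x/((K+1)m\sigma_{r_0}^2)\}^{1/2}$, or $\theta=0$ if $\sigma_{r_0}=0$. Since $e^{z-z^2/2}\le1+z+z^2/2$ for all real $z$,
$$\exp\sum_{l=r_0}^r\Big[\theta\Big(a_{lJ_l}-\sum_k\pi_k(t_l)a_{lk}\Big)-\frac{\theta^2}2\Big(a_{lJ_l}^2+\sum_k\pi_k(t_l)a_{lk}^2\Big)\Big]$$
is a supermartingale in $r$. Outside an event of probability at most $2pn^3e^{-x}\to0$, its final value is at most $e^x$ for all $j,r_0,m$ and both signs. The quadratic terms sum to at most $\theta^2(K+1)\sigma^2/2$.

If $\sigma>0$, choose $r_0$ as the first index with $\sigma_{r_0}\ge\sigma/n$, and $m=\lceil\sigma^2/\sigma_{r_0}^2\rceil$. The steps before $r_0$ contribute at most $2\sigma$ to the truncated score. The others contribute at most $\frac32\{2x(K+1)\}^{1/2}\sigma$. Dividing by $n$ gives $|\nabla_jL(\beta_0)|\le\{\frac32\sqrt{80}+o_P(1)\}\lambda_0d_j$, uniformly in $j$. ∎

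Let $D(u)=L(\beta_0+u)-L(\beta_0)-u^T\nabla L(\beta_0)$.

**Lemma 3.2.** Assume (a) and $\bar s\varepsilon\to0$. There are random $\kappa_n>0$ with $1/\kappa_n=O_P(1)$ such that, with probability tending to one,
$$D(u)\ge\kappa_n\min(|u_B|^2,|u_B|)\quad\text{whenever }\|u\|_d\le6|d_A||u_B| .\tag{3.1}$$
In particular, (3.1) applies to every $u$ supported on $A$, and $\mathcal I(\beta_0)/n\succeq2\kappa_n\mathrm{Id}$.

*Proof.* Decreasing $m_n$, we may assume $m_n\varepsilon\to0$. Let $G_i(t)=I\{\rho_i(t)\in[\kappa,1/\kappa]\}$. Call an ordered triple $(i,k,l)$ of distinct subjects *admissible* if $\delta_i=1$ and $G_i=G_k=G_l=1$ at $T_i$. Put $\Delta=X_k(T_i)-X_l(T_i)$. Proportions and averages below are normalized by $n(n-1)(n-2)$.

*Sparse vectors.* Let $g(t)$ be the integrand in (a), so that $g(t)\le EG_1(t)$. A triple is admissible with $|v^T\Delta|\ge\kappa|v_B|$ with probability
$$\int E(\rho_1G_1)\,g\,dF\ge\kappa\int g^2dF\ge\kappa^3 .$$
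As $v$ ranges over $m_n$-sparse vectors, these events induce at most $p^{m_n}(n+1)^{2m_n+2}$ patterns on $n$ triples, by Sauer's lemma. Write the U-statistic as an average of means of independent terms, as in Hoeffding's representation, and symmetrize. This bounds the expected uniform deviation of the proportion by $O(\sqrt{m_n\varepsilon})=o(1)$. So, with probability tending to one, the proportion is at least $\kappa^3/2$ for all such $v$.

*Vectors in the cone.* Given $u\neq0$, let $v$ be the average of $m_n$ independent vectors, each equal to $\operatorname{sgn}(u_j)\|u\|_d\,e_j/d_j$ with probability $d_j|u_j|/\|u\|_d$. Its mean is $u$. We have $d_j\ge1$, and the average of $\Delta_j^2$ over admissible triples is at most $4d_j^2$. Hence some $m_n$-sparse realization satisfies
$$|v-u|^2+\operatorname{ave}\{(v-u)^T\Delta\}^2\le5\|u\|_d^2/m_n=o_P(1)|u_B|^2,$$
uniformly over the cone. By Markov's inequality, a proportion at least $\kappa^3/4$ of triples are admissible with $|u^T\Delta|\ge\kappa|u_B|/4$.

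*Weights.* Put $\bar\rho=n^{-1}\sum_k\rho_k$ and $R_n=1+n^{-1}\sum_i\delta_iG_i(T_i)\bar\rho(T_i)$. Then $ER_n\le2+1/\kappa$. Discarding admissible triples with $\bar\rho(T_i)>8R_n/\kappa^3$ removes a proportion at most $\kappa^3/8$. For the remaining triples, $\pi_k(T_i)$ and $\pi_l(T_i)$ are at least $\kappa^4/(8nR_n)$.

For i.i.d. centered variables $\zeta,\zeta'$, the inequality $e^z-1-z\ge\min(z^2,1)/3$ gives $\log Ee^\zeta\ge E\min\{(\zeta-\zeta')^2,1\}/24$. Applying this under $\pi(T_i)$,
$$D(u)\ge\frac1{24n}\sum_i\delta_i\sum_{k,l}\pi_k(T_i)\pi_l(T_i)\min\{(u^T\Delta)^2,1\}\ge\frac{c(\kappa)}{R_n^2}\min(|u_B|^2,1).$$
Convexity of $D$ along rays gives (3.1). Letting $u\to0$ on $A$ gives the last claim. ∎

**Theorem 3.1.** Assume (a), $\lambda_1\ge30\lambda_0$, $\lambda_1\sqrt{\bar s}\to0$ and $\lambda_2|\beta_0|=o(\lambda_1)$. Then $u=\tilde\beta-\beta_0$ satisfies $|u_B|=O_P(\lambda_1\sqrt{\bar s})$ and $\|u\|_d=O_P(\lambda_1\bar s)$.

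*Proof.* Compare the objective at $\tilde\beta$ and at $\beta_0$. On the event of Lemma 3.1, for large $n$,
$$D(u)+\tfrac12\lambda_1\|u\|_d\le2\lambda_1\|u_A\|_d+2\lambda_2|\beta_0||u_A|\le3\lambda_1|d_A||u_B| .$$
So $u$ lies in the cone of (3.1), and $\kappa_n\min(|u_B|,1)\le3\lambda_1|d_A|=o_P(1)$. Both bounds follow. ∎

## 4. Oracle property

Put $r_n=\lambda_1\sqrt{\bar s}$ if $B=\{1,\dots,p\}$, and $r_n=\lambda_1\bar s$ otherwise. Let $\mu=\lambda_0+\bar s/\sqrt n$ and $\xi_i=\sup_{t\le C_i}|X_{iA}(t)|$. We use two further conditions.

**(b)** $\lambda_1\ge30\lambda_0$, $r_n\to0$, $\sqrt n\lambda_2|\beta_0|\to0$ and $\lambda_1^*=\mu\tau^\gamma$, where $\inf_n\gamma>0$ and
$$r_n/\tau\to0,\qquad\tau/\beta_{\min}\to0,\qquad\sqrt{n\bar s}\,\mu\,(2\tau/\beta_{\min})^\gamma\to0 .$$

**(c)** $n^{-2}\sum_i\xi_i^4\to0$ in probability.

With $\lambda_1=30\lambda_0$ and $\gamma=\log n$, condition (b) can be met whenever $r_n=o(\min\{1,\beta_{\min}\})$. A fixed $\gamma$ is allowed when the signal is stronger. Taking $v=\beta_0$ in (a) shows that $|\beta_0|=O(1)$, so (b) entails $s\lambda_0\to0$.

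**Theorem 4.1.** Under (a) and (b),
$$P(\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta_0)\to1,\qquad|\hat\beta-\beta_0|=O_P(\sqrt{\bar s/n}),\qquad|\nabla_Al_n(\hat\beta)|=o_P(\sqrt n).$$

*Proof.* By Theorem 3.1, $\max_{j\notin A}|\tilde\beta_j|=O_P(r_n)$, and $\min_{j\in A}|\tilde\beta_j|\ge\beta_{\min}/2$ with probability tending to one. By (b), the $\ell_1$ weights on $A$ therefore form a vector of norm $o_P(n^{-1/2})$.

Let $\bar\beta=\beta_0+u$ minimize the second objective among vectors supported on $A$. Since $E|\nabla_AL(\beta_0)|^2\le\bar s/n$, comparison with $\beta_0$ gives $D(u)\le O_P(\sqrt{\bar s/n})|u|$. By Lemma 3.2,
$$|u|=O_P(\sqrt{\bar s/n})=o_P(\beta_{\min}),\qquad nD(u)=O_P(\bar s).$$
The optimality conditions on $A$ give $|\nabla_AL(\bar\beta)|=o_P(n^{-1/2})$.

Let $\bar\pi$ be the risk weights at $\bar\beta$, and put $w_{rk}=\bar\pi_k(t_r)^{1/2}-\pi_k(t_r)^{1/2}$. The sum over $r$ of the Kullback–Leibler divergences $\mathrm{KL}(\pi(t_r)\,\|\,\bar\pi(t_r))$ equals $nD(u)$. Hence $\sum_{r,k}w_{rk}^2\le nD(u)$. Using $|\bar\pi_k-\pi_k|\le w_{rk}^2+2\pi_k^{1/2}|w_{rk}|$ and Cauchy–Schwarz,
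$$n|\nabla_jL(\bar\beta)-\nabla_jL(\beta_0)|\le\sqrt n\,d_j\Big[nD(u)+2\{nD(u)\max_k\Lambda_k\}^{1/2}\Big]\quad\text{for all }j.$$
By (2.1), $\max_k\Lambda_k=O_P(\log n)$. Also $\log n/\sqrt n=O(\lambda_0)$. With Lemma 3.1 we obtain $\max_j|\nabla_jL(\bar\beta)|/d_j=O_P(\mu)$.

For $j\notin A$ the penalty weight is $d_j\mu(\tau/|\tilde\beta_j|)^\gamma$, and $\min_{j\notin A}(\tau/|\tilde\beta_j|)^\gamma\to\infty$ in probability. So, with probability tending to one, the optimality conditions off $A$ hold strictly at $\bar\beta$. By convexity, every global minimizer is then supported on $A$ and satisfies the bounds just proved. ∎

Next we turn to the limit distribution.

**Theorem 4.2.** Under (a)–(c), for any deterministic nonzero vectors $v=v_n\in\mathbb R^s$,
$$\frac{v^T(\hat\beta_A-\beta_{0A})}{\{v^T\mathcal I(\hat\beta)^{-1}v\}^{1/2}}\xrightarrow{D}N(0,1).\tag{4.1}$$
Moreover, $\hat\beta$ is within Euclidean distance $o_P(n^{-1/2})$ of the maximum partial likelihood estimator in the submodel $A$.

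The proof rests on two lemmas, in which we condition on $\mathcal F_0$. Let $z_k(t)\in\mathbb R^s$ be $\mathcal F_0$-measurable paths with $|z_k(t)|\le b_k$ for $t\le C_k$. Put $b=\max_kb_k$ and $\eta=\sum_kb_k^4$, and define
$$x_k=z_k-\sum_l\pi_lz_l,\qquad V=\sum_k\pi_kx_kx_k^T,\qquad W(t)=\sum_{t_r\le t}x_{J_r}(t_r),\qquad H=\sum_rV(t_r).$$
Write $W=W(\infty)$. Thus $W$ is the score and $H$ is the observed information for the covariates $z$.

**Lemma 4.1.** (i) $E|H-EH|^2\lesssim\eta$.

(ii) If $EH=\mathrm{Id}$ and $\eta\le1$, then $E|(H-\mathrm{Id})W|^2\lesssim\eta$.

*Proof. Step 1: two operators.* For an array $f=(f_k(t))$ put $\langle f\rangle=\sum_{r,k}\pi_k(t_r)f_k(t_r)$. For predictable $f$ put
$$\|f\|_m^m=E\sum_k\delta_k|f_k(T_k)|^m=E\langle|f|^m\rangle .$$
Let $\Gamma_k$ be the cumulative hazard of subject $k$. Since $EY_k(t)=e^{-\Gamma_k(t)}$ for $t\le C_k$, Cauchy–Schwarz gives
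$$\|f\|_m^m=\sum_k\int E\{Y_k|f_k|^m\}\,d\Gamma_k\le2\sum_k\sup_{t\le C_k}\{E|f_k(t)|^{2m}\}^{1/2}.\tag{4.2}$$
Define
$$(\mathcal Pf)(t)=\sum_l\pi_l(t)f_l(t),\qquad(\mathcal Kf)_k(t)=E\{\delta_kf_k(T_k)\mid\mathcal F_{t-}\}.$$
Jensen's inequality gives $\|\mathcal Pf\|_m\le\|f\|_m$. Doob's inequality gives $\|\mathcal Kf\|_m\le\frac m{m-1}\|f\|_m$ for $m>1$. When $Y_k(t)=1$, we also have $(\mathcal Kf)_k(t)=E\{\sum_{t_r>t}\pi_k(t_r)f_k(t_r)\mid\mathcal F_{t-}\}$.

For a bounded function $\Psi$ of the failure history, let $\Psi^{k,t}$ be its value when $T_k$ is replaced by $t$. Let $M_k$ be the counting process martingale of subject $k$. Then
$$\Psi-E\Psi=\sum_k\int\partial_k\Psi\,dM_k,\qquad\partial_k\Psi(t)=Y_k(t)E(\Psi^{k,t}-\Psi\mid\mathcal F_{t-}).\tag{4.3}$$
For a function of one lifetime this is the usual hazard representation [8]. It extends to products by the product rule, because the lifetimes are independent and have no ties, and then to all $\Psi$ by density. In particular $E|\Psi-E\Psi|^2=\|\partial\Psi\|_2^2$. It suffices to compute $\partial_k\Psi(t)$ at fixed $t$ on $\{Y_k(t)=1\}$, as we do below.

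*Step 2: proof of (i).* Let $\bar z^{(k)}$ and $V^{(k)}$ be the mean and covariance of $z_l$ under $\pi$ conditioned on $l\ne k$. Put $y_k=z_k-\bar z^{(k)}$ and $Q_k=(1-\pi_k)y_ky_k^T$. If $\pi_k=1$, take $y_k=0$ and $V^{(k)}=0$. Then
$$x_k=(1-\pi_k)y_k,\qquad V=(1-\pi_k)V^{(k)}+\pi_kQ_k,\qquad Q_k\preceq\sum_l\pi_l(z_k-z_l)(z_k-z_l)^T .$$
It follows that $\mathcal PQ\preceq2V$, $\|x\|_4\lesssim\eta^{1/4}$ and $\|\operatorname{tr}V\|_2+\|\operatorname{tr}Q\|_2\lesssim\eta^{1/2}$. Now
$$H^{k,t}-H=V(t)+\sum_{t_r>t}\{I(J_r\ne k)V^{(k)}-V\}(t_r).\tag{4.4}$$
The $r$th summand has mean $-\pi_kQ_k$ given $\mathcal G_r$. Hence $\phi_k:=\partial_kH=V-(\mathcal KQ)_k$, and $\|\phi\|_2^2\lesssim\eta$. This proves (i).

*Step 3: higher moments.* Let $R=H-\mathrm{Id}$ and $R(t)=E(R\mid\mathcal F_t)$. Apply (i) to the subjects still at risk at a stopping time. It shows that the expected remaining quadratic variation of $R(\cdot)$ is $\lesssim\eta$. The jumps satisfy $|\phi_k|^2\le25b^4\le25\eta$.

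The energy inequality [7] states that an adapted increasing process $U$ with $E(U_\infty-U_{\sigma-}\mid\mathcal F_\sigma)\le c$ at all stopping times $\sigma$ has $EU_\infty^m\le m!\,c^m$. Together with the Burkholder–Davis–Gundy inequality, it gives $E|R|^4\lesssim\eta^2$. The Burkholder–Rosenthal inequality [10] then gives, for unit vectors $\theta$,
$$E|\theta^TW|^8\lesssim E(\theta^TH\theta)^4+b^8\lesssim1 .$$
By (4.2), the array $g_k(t)=b_k+|z_k(t)^TW(t-)|$ satisfies $\|g\|_4^4\lesssim\eta$.

*Step 4: the mean of $RW$.* Since $W=\sum_k\int x_k\,dM_k$, we have $E(RW)=E\sum_k\delta_k(\phi_kx_k)(T_k)$. For a unit vector $a$ and a matrix $S\succeq0$ we have $|Sa|^2\le a^TSa\cdot\operatorname{tr}S$. Moreover $\|a^TVa\|_1=1$ and $\|a^TQa\|_1\le2$. Hölder's inequality gives $\|Va\|_{4/3}+\|Qa\|_{4/3}\lesssim\eta^{1/4}$. Therefore
$$|a^TE(RW)|\le\|\phi a\|_{4/3}\|x\|_4\lesssim\eta^{1/2}.$$

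*Step 5: the variance of $RW$.* Write
$$(RW)^{k,t}-RW=R\,(W^{k,t}-W)+(H^{k,t}-H)W^{k,t},$$
$$W^{k,t}-W=x_k(t)-\sum_{t_r>t}\{I(J_r=k)-\pi_k(t_r)\}y_k(t_r).$$
The last sum is a martingale started at $t$, and $|y_k|\le2b$. Take its covariation with $R(\cdot)$, which jumps by $\phi_{J_r}(t_r)$ at $t_r$. This shows that $E\{R(W^{k,t}-W)\mid\mathcal F_{t-}\}$ differs from $R(t-)x_k(t)$ by at most $2b\,\mathcal K(|\phi|+\mathcal P|\phi|)_k(t)$.

After time $t$, the process $W^{k,t}(\cdot)$ is a martingale. Its increment at $t_r$ has conditional mean zero and vanishes if $J_r=k$. On $\{J_r\ne k\}$ the $r$th summand of (4.4) equals a $\mathcal G_r$-measurable matrix. So this summand is conditionally orthogonal to the increments of $W^{k,t}$ at and after $t_r$. Consequently
$$E\{(H^{k,t}-H)W^{k,t}\mid\mathcal F_{t-}\}=V(t)\{W(t-)+x_k(t)\}-E\{\delta_kQ_k(T_k)W^{k,t}(T_k-)\mid\mathcal F_{t-}\}.$$
Here $|W^{k,t}(T_k-)-W(T_k-)|\le2b\{1+\sum_{t_r>t}\pi_k(t_r)\}$. By the conditional form of (2.1), the factor in braces has bounded conditional third moment. Also
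$$|VW(t-)|\le4\mathcal P(g^2),\qquad|Q_kW(t-)|\le2g_k^2+2\mathcal P(g^2).$$
Collecting terms and using the conditional Hölder inequality,
$$|\partial(RW)|\lesssim|R(t-)x|+\mathcal P(g^2)+\mathcal K\{g^2+\mathcal P(g^2)\}+b\Big\{|V|+\mathcal K(|\phi|+\mathcal P|\phi|)+(\mathcal K|Q|^{3/2})^{2/3}\Big\}.$$
By Steps 1–3, every term but the first has $\|\cdot\|_2\lesssim\eta^{1/2}$. For the first, use $R(t_r-)=R(t_r)-\phi_{J_r}(t_r)$, $\|V\|\le b^2$, and Jensen's inequality for $R(t_r)=E(R\mid\mathcal F_{t_r})$:
$$\|R(t-)x\|_2^2=E\sum_r|V(t_r)^{1/2}R(t_r-)|^2\le2E\operatorname{tr}(RHR)+2b^2\|\phi\|_2^2\lesssim\eta .$$
Now (4.3) and Step 4 prove (ii). ∎

Let $\ell(u)=u^TW-\sum_r\log\sum_k\pi_k(t_r)e^{u^Tx_k(t_r)}$ be the local log partial likelihood ratio.

**Lemma 4.2.** Suppose $EH=\mathrm{Id}$ and $\eta\to0$. Then $a^TW\to N(0,1)$ in distribution for any unit vectors $a=a_n$, and
$$|\nabla\ell(W)|=o_P(1),\qquad\sup_{|u-W|\le1}\|\nabla^2\ell(u)+\mathrm{Id}\|=o_P(1).$$

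*Proof.* The increments of $a^TW$ are bounded by $2b\to0$, and their conditional variances sum to $a^THa\to1$. The martingale central limit theorem [10] gives the first claim.

Put $\zeta_k=x_k^TW$ and $f(y)=y^4e^{2|y|}$. We show that
$$\langle f(\zeta)\rangle=O_P(\eta).\tag{4.5}$$
Let $\theta_k=z_k/b_k$, with $0/0=0$. Since $f$ is even and convex, for $b\le1/8$ we have
$$\langle f(\zeta)\rangle\le\langle f(2z_k^TW)\rangle\lesssim\langle b_k^4\cosh(\theta_k^TW)\rangle .$$
Obtain $W^\circ$ from $W$ by omitting the steps $r$ with $\|\sum_{l\le r}V(t_l)\|>2$. This rule is predictable, and $P(W^\circ=W)\to1$ by Lemma 4.1(i). Since $e^y\le1+y+y^2$ for $|y|\le1$, every $\mathcal G_r$-measurable $\theta$ with $|\theta|\le2$ satisfies
$$E\big[\exp\{\theta^T(W^\circ-W^\circ(t_r-))\}\mid\mathcal G_r\big]\le e^{2|\theta|^2}.$$
In the same way $Ee^{\theta^TW^\circ}\le e^{2|\theta|^2}$ for fixed $\theta$. Conditioning on $\mathcal G_r$ and then using (4.2),
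$$E\langle b_k^4\cosh(\theta_k^TW^\circ)\rangle\le e^2E\langle b_k^4\cosh(\theta_k^TW^\circ(t-))\rangle\lesssim\eta .$$
This proves (4.5).

The risk weights at $u=W$ are $\pi_k(1+\zeta_k+\psi_k)$, where
$$\psi_k=\frac{\chi_k-(1+\zeta_k)\mathcal P\chi}{1+\mathcal P\chi},\qquad\chi_k=e^{\zeta_k}-1-\zeta_k\ge0 .$$
As $\mathcal P\zeta=0$, we get $\mathcal P\psi^2\le4\mathcal P\chi^2+2\,\mathcal P\zeta^2\,\mathcal P\chi\le3\mathcal Pf(\zeta)$. Hence $\langle\psi^2\rangle=O_P(\eta)$. Now
$$\nabla\ell(W)=-(H-\mathrm{Id})W-\langle\psi x\rangle,\qquad|\langle\psi x\rangle|^2\le\|H\|\langle\psi^2\rangle,$$
so Lemma 4.1 gives the second claim.

Let $S=\langle(\zeta+\psi)^2|x|^2\rangle$. Then $S\le2\langle\zeta^4\rangle^{1/2}\langle|x|^4\rangle^{1/2}+8b^2\langle\psi^2\rangle=O_P(\eta)$. By Cauchy–Schwarz,
$$\|\nabla^2\ell(W)+H\|\le(S\|H\|)^{1/2}+S=o_P(1).$$
Moving $u$ by at most one changes each risk weight by a factor in $[e^{-2b},e^{2b}]$. The same is then true of each weighted covariance matrix, in the positive semidefinite order. This gives the last claim. ∎

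*Proof of Theorem 4.2.* Let $\Sigma=E\{\mathcal I(\beta_0)\mid\mathcal F_0\}$. Lemma 4.1(i) with $z_k=X_{kA}/\sqrt n$, together with (c), gives $|\mathcal I(\beta_0)-\Sigma|=o_P(n)$. By Lemma 3.2, $\|\Sigma^{-1}\|=O_P(1/n)$.

Now take $z_k=\Sigma^{-1/2}X_{kA}$. Then $E(H\mid\mathcal F_0)=\mathrm{Id}$, and $\eta\le\|\Sigma^{-1}\|^2\sum_k\xi_k^4\to0$ in probability. Along subsequences on which this convergence is almost sure, Lemma 4.2 applies conditionally on $\mathcal F_0$. Its conclusions therefore hold unconditionally.

By Theorem 4.1, $\hat u=\Sigma^{1/2}(\hat\beta_A-\beta_{0A})$ satisfies $|\nabla\ell(\hat u)|=o_P(1)$. Concavity and Lemma 4.2 give, with probability tending to one,
$$|\nabla\ell(u)-\nabla\ell(W)|\ge\tfrac12\min(|u-W|,1)\quad\text{for all }u.$$
Hence $|\hat u-W|=o_P(1)$. Lemma 4.2 also shows that $\ell$ has a maximizer within $o_P(1)$ of $W$. This proves the last assertion of the theorem.

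Finally, $\|\Sigma^{-1/2}\mathcal I(\hat\beta)\Sigma^{-1/2}-\mathrm{Id}\|=o_P(1)$. So the left side of (4.1) equals $a^TW+o_P(1)$, where $a=\Sigma^{-1/2}v/|\Sigma^{-1/2}v|$ is $\mathcal F_0$-measurable. ∎

For a fixed law, let $s_m(t)=E[Y_1X_{1A}^{\otimes m}e^{\beta_0^TX_1}](t)$. The Fisher information on $A$ is $I_1=\int(s_2-s_1^{\otimes2}/s_0)h_0\,dt$.

**Corollary 4.1.** Assume (a) and (b).

(i) If $2<q\le4$, $\max_{j\in A}E\sup_{t\le C_1}|X_{1j}(t)|^q=O(1)$ and $s=o(n^{1-2/q})$, then (4.1) holds.

(ii) If $h_0$, $\beta_{0A}$ and the law of $(T_1,C_1,X_{1A})$ are fixed, and $I_1$ is positive definite, then
$$\sqrt n(\hat\beta_A-\beta_{0A})\xrightarrow{D}N(0,I_1^{-1}).$$
In this case (b) can be met for every $p$ with $\log p=o(n)$.

*Proof.* (i) We have $E\xi_1^q=O(s^{q/2})$ and $n^{-2}\sum_i\xi_i^4\le(n^{-q/2}\sum_i\xi_i^q)^{4/q}$. The right side is $o_P(1)$, so (c) holds.

(ii) Since $E\xi_1^2<\infty$, we have $\max_i\xi_i^2=o_P(n)$, and (c) follows. Let $S_m$ be the sample version of $s_m$. Then $\Sigma/n$ is the conditional expectation of $\int(S_2-S_1^{\otimes2}/S_0)h_0\,dt$. For almost every $t$ the integrand converges in probability. It is dominated by $\operatorname{tr}S_2$, which converges in $L^1(P\otimes h_0\,dt)$. Hence $\Sigma/n\to I_1$ in $L^1$, and Theorem 4.2 applies. ∎

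Censoring a subject at a time determined by its covariate path preserves the model. This allows the moment conditions to be weakened further.

**Corollary 4.2.** (i) Assume (a), (b) and $\bar s=o(\sqrt n)$; the last condition is automatic if $\bar s=O(s)$. Let $\hat A$ be the support of $\hat\beta$. Censor each subject when $|X_{i\hat A}(t)|$ first exceeds $n^{1/4}$, and maximize the resulting partial likelihood on $\hat A$. This estimator, with its own observed information, satisfies (4.1).

(ii) Let $p$ and the law be fixed, and assume only that the full information matrix is finite and positive definite. Censor each subject when $|X_i(t)|$ first exceeds $\log n$. For the censored data (b) can be met, and under (b), $\hat\beta$ is sign consistent and $\sqrt n(\hat\beta_A-\beta_{0A})\to N(0,I_1^{-1})$ in distribution.

*Proof.* (i) By Theorem 4.1 we may replace $\hat A$ by $A$. After censoring, the sum in (c) is at most $n^{-3/2}\sum_i\xi_i^2=O_P(\bar s/\sqrt n)$. Only $O_P(\bar s\sqrt n)=o_P(n)$ subjects are affected. So the proof of Lemma 3.2 loses a proportion $o_P(1)$ of the triples, and the risk weights of unaffected subjects can only increase. The lower bound on the information persists, and the proof of Theorem 4.2 applies.

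(ii) Now $\bar s=O(\log^2n)$, so (c) holds and (b) can be met. The censored at-risk indicators increase to $Y_i$. The Fatou argument after (a) therefore gives one $\kappa$ for all large $n$. Centering $X_A$ at $s_1/s_0$ leaves $S_2-S_1^{\otimes2}/S_0$ unchanged and makes $S_2$ integrable. By dominated convergence, censoring changes the centered $S_m$ by $o(1)$ in $L^1$ for almost every $t$, and changes $S_2$ by $o(1)$ in $L^1(P\otimes h_0\,dt)$. So $\Sigma/n\to I_1$, as in Corollary 4.1(ii). ∎

## 5. Examples

We first show that the range in Corollary 4.1(i) is exact.

**Proposition 5.1.** Let $2<q<4$, and let $p=s$ be even with $s/n^{1-2/q}\to1$. There are models with bounded $q$th moments, as in Corollary 4.1(i), in which (a) holds and (b) can be met, but (4.1) fails for every tuning that satisfies (b).

*Proof.* Take $h_0=1$, $C_i=3$, $v=s^{-1/2}(1,\dots,1)^T$ and $\beta_0=s^{-1/2}(1,-1,\dots,1,-1)^T$. For a constant $M$ let
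$$X(t)=\begin{cases}\sigma v,&0<t\le1,\\ M\sqrt n\,\omega v,&1<t\le2,\\(\mathrm{Id}-vv^T)g,&t>2.\end{cases}$$
Here $\sigma$ is a random sign, $\omega$ is Bernoulli$(1/n)$, $g$ is standard normal in $\mathbb R^s$, and the three are independent.

The $q$th moments are bounded because $(n/s)^{q/2}/n\to1$. Condition (a) holds with $B=\{1,\dots,p\}$: use $(0,1]$ for vectors with a large component along $v$, and $(2,3]$ for the others. Condition (b) can be met because $s\log n/\sqrt n\to0$.

The log partial likelihood is the sum of a function $\ell_n$ of $u=\sqrt n\,v^T\beta$ and a function of the component of $\beta$ orthogonal to $v$. So the statistic in (4.1) is $\hat u\{-\ell_n''(\hat u)\}^{1/2}$. By Theorem 4.1, $\ell_n'(\hat u)=o_P(1)$.

The number of subjects with $\omega=1$ who are at risk at time 1 is asymptotically Poisson$(e^{-1})$. Let $N$ and $U$ be their limiting number of failures and total time at risk in $(1,2]$. Since $v^T\beta_0=0$, the process $\ell_n(u)-\ell_n(0)$ converges in distribution to
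$$Gu-cu^2/2+MNu-(e^{Mu}-1)U,$$
locally uniformly and together with its first two derivatives. Here $c=1-e^{-1}$, and $G\sim N(0,c)$ is independent of $(N,U)$. The limit is strictly concave. So the statistic converges in distribution to
$$S_M=u_M(c+M^2Ue^{Mu_M})^{1/2},\qquad\text{where }G-cu_M+MN=MUe^{Mu_M}.$$

The event $\{G>0,N=0,U>0\}$ has positive probability and does not depend on $M$. On it, as $M\to\infty$, we have $u_M=O(\log M/M)$ and $M^2Ue^{Mu_M}=O(M)$. Hence $S_M\to0$ on this event. It follows that $S_M$ is not standard normal for large $M$. ∎

Without the loadings, no finite number of moments is enough, even when $p$ is polynomial in $n$.

**Proposition 5.2.** Fix $q\ge2$ and $c>0$. There are models with $s=1$, polynomial $p$ and $E|X_j|^q=1$ for all $j$, to which Corollary 4.1(ii) applies, with the following property. If the $d_j$ are replaced by 1, then with probability tending to one the active covariate is deleted for all $\lambda_1\ge n^{-c}$, $\lambda_2\le n^c$, $\lambda_1^*$ and $\gamma$.

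*Proof.* Take $h_0=1$ and $C_i=1$. Let the first covariate be a random sign with coefficient 1. Put $K=3c+2$. Add $\lceil n^{Kq+1}\rceil$ independent covariates, each equal to $n^K$ with probability $n^{-Kq}$ and to zero otherwise. Condition (a) holds with $B=A$.

With probability tending to one, every subject $i$ has a column $j(i)$ that is nonzero for that subject alone. Then $\nabla_1L=n^{-K}\sum_iX_{i1}\nabla_{j(i)}L$. Since $L\ge0$ and $L(0)\le\log n$, we have $\max_j|\tilde\beta_j|\le\lambda_1^{-1}\log n$. The optimality conditions for the columns $j(i)$ give
$$|\nabla_1L(\tilde\beta)|\le n^{1-K}(1+2n^{3c}\log n)\lambda_1<\lambda_1 .$$
Hence $\tilde\beta_1=0$, and so $\hat\beta_1=0$. ∎

Finally, the condition $\log p=o(n)$ cannot be relaxed for any method. Let $p\ge e^{cn}$, and let all covariates be i.i.d. Bernoulli variables with a fixed positive entropy smaller than $c$. Let one of them, chosen uniformly, have coefficient 1. The number of columns identical to the active one tends to infinity in probability. These columns have equal posterior probability of being active, so every selection rule succeeds with probability tending to zero.

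## 6. Conclusion

With scaled penalties, the oracle property of the Adaptive Elastic Net in the Cox model needs no tail condition on the inactive covariates. Two moments of the active covariates suffice for selection. With $q\in(2,4)$ moments, normality holds for $s=o(n^{1-2/q})$ and can fail at that order.

The results concern external covariates, as specified in Section 2. For growing $s$, condition (a) is a small-ball condition and does not follow from an eigenvalue bound alone. We do not claim that the lower bound on $\beta_{\min}$ in (b) is optimal.
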